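\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Stein's Paradox and Admissibility for Energy-Form Full Conformal Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Full conformal prediction (FullCP) guarantees coverage under every exchangeable law, so its regions are compared by their volume. This paper shows that Stein's paradox occurs in this distribution-free problem, sample by sample. For responses in $\R^d$ with $d\ge3$, every sample size $m\ge2$, and every nontrivial level, the energy-form FullCP region is dominated by another nonrandomized FullCP region. The two have the same coverage under every exchangeable law. The second has no larger volume at any sample and strictly smaller volume at almost every sample. The result covers the energy score, the distance to the sample mean, and the Gaussian kernel density score. The dimension threshold is sharp: for power distances with $1\le\beta\le2$ and $d\le2$, the region is admissible in expected volume, apart from one univariate endpoint. In high dimension the gain is exponential in $d$. For large $m$, nearly all the excess log-volume over a Gaussian oracle can be removed without increasing the volume at any sample. The dominating regions are obtained by an existence argument.
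\end{abstract}

\section{Introduction}

A full conformal prediction (FullCP) procedure appends a candidate $t$ to $m$ observed responses, scores the $m+1$ points, and rejects $t$ if its score is among the $k$ highest. The accepted candidates cover the next response with probability at least $1-k/(m+1)$ under every exchangeable law. Conversely, every symmetric nonrandomized region with this guarantee is conformal for some score \citep{vgs,tbr}. Validity therefore does not choose among scores. This paper asks whether the usual choices are admissible, or whether another score gives the same coverage with uniformly less volume.

The setting is the response-only one of \citet{feng}, in which the score is built from a pairwise dissimilarity. It includes the energy score, the continuous ranked probability score (CRPS) used by \citet{toccaceli}, the distance to the sample mean, and the kernel density score of \citet{lrw}. It also applies to the residual vectors of a pre-trained predictor. Feng reduced each leave-one-out comparison to an exact sublevel condition. He used it to show that the power-distance regions are star-shaped and to reconstruct them without adding rejected candidates.

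The same identity also settles admissibility. In a set of $m+1$ points, one may reject an accepted point and accept a rejected one without changing coverage. Such an exchange takes volume from the region of one sample and gives it to the region of another. By Feng's identity, the second sample always has smaller total pairwise dissimilarity. Volume thus cannot circulate, but it can be passed along infinite chains of samples that drift to infinity. If the $s$th stage of a chain spends $\eta_s$ of the total dissimilarity, the construction below needs
\[
\sum_s\eta_s<\infty
\qquad\text{and}\qquad
\sum_s s^{-d}/\eta_s<\infty .
\]
These requirements are compatible exactly when $d\ge3$.

There are three main results. Theorem~\ref{thm:dom} shows that for $d\ge3$ the volume can be reduced at almost every sample, with no increase at any sample and no change in coverage. Theorem~\ref{thm:adm} shows that for $d\le2$ and exponents $1\le\beta\le2$, even the expected volume cannot be improved uniformly over densities. Its proof identifies the energy-form region as a limit of Bayes rules for priors built from a fractional Brownian field. Theorem~\ref{thm:high} shows that the gain can be exponential in the dimension on typical Gaussian samples.

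The statements concern Lebesgue volume and radial pairwise scores. The dominating regions are measurable, symmetric in the observations, and nonrandomized. They are not shown to be star-shaped or efficiently computable.

The threshold $d=3$ goes back to \citet{stein}. The usual confidence sphere for a normal mean is inadmissible for $d\ge3$ \citep{brown66,joshi67,hc} and admissible for $d\le2$ \citep{joshi69}. The closest parametric analogues of Theorem~\ref{thm:dom} are the sets of \citet{shinozaki} and \citet{tb}, which keep exact coverage and reduce volume. In those results coverage is required only within a location family. For conformal prediction, \citet{hoff} finds the optimal score for a given prior, and \citet{tbr} find it for a given distribution. \citet{dwr} use a James--Stein score in a hierarchical model, and \citet{pz} discuss admissibility within a family of rank thresholds. A dimension threshold for the admissibility of a FullCP region among all valid predictors appears to be new.

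Several tools are borrowed. The link between admissibility and recurrence is due to \citet{brown71} and \citet{eaton}. Flows to infinity along randomly directed paths are a standard way to prove transience \citep{lyons,lp}. The proofs also use the accessibility argument of \citet{krener}, the limiting Bayes method of \citet{blyth}, and an extreme-point argument in the manner of \citet{lindenstrauss} and \citet{gkrs}.

Section~\ref{sec:setup} develops the transport of volume. Section~\ref{sec:dom} proves domination, Section~\ref{sec:adm} proves admissibility, and Section~\ref{sec:high} quantifies the gain. Sections~\ref{sec:limits} and~\ref{sec:disc} give limitations and discussion. Appendices A--C contain the removal of randomization and the technical estimates.

\section{Exact Score Comparisons and Volume Transport}
\label{sec:setup}

Fix $m\ge2$ and $1\le k\le m$, and put $n=m+1$ and $\varepsilon=k/n$. Let $\rho(x,y)=\varphi(\|x-y\|)$, and assume throughout:
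\begin{quote}
\textbf{(R)} $\varphi(0)=0$; $\varphi$ is $C^1$ on $[0,\infty)$ and real analytic with $\varphi'>0$ on $(0,\infty)$; and either $\varphi'(0)=0$ or $\varphi(r)\equiv r$.
\end{quote}
A \emph{sample} is a multiset $D=\{y_1,\ldots,y_m\}$ in $\R^d$. The notation $D+t$ adds a point and $D-y_j$ removes one. For a finite multiset $S$, define the score and the dispersion by
\[
s_S(x)=\sum_{y\in S}\rho(x,y),
\qquad
V(S)=\frac12\sum_{x\in S}s_S(x).
\]
Write $d_j=\sum_{i\ne j}\rho(y_j,y_i)$ and $G_j(t)=\sum_{i\ne j}\rho(t,y_i)$. Then
\begin{equation}\label{eq:identity}
s_{D+t}(y_j)-s_{D+t}(t)=d_j-G_j(t)=V(D)-V(D-y_j+t).
\end{equation}
By Theorem~1(i) of \citet{feng}, the leave-one-out energy-form scores of $y_j$ and $t$ differ by $(m+1)/m^2$ times this quantity. They therefore rank the points as $s_{D+t}$ does.

Call a member of an $n$-point multiset \emph{accepted} if at least $k$ other members have scores at least as high, and \emph{rejected} otherwise. The energy-form FullCP region is
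\[
\Gamma(D)=\{t:\ t\text{ is accepted in }D+t\}.
\]
By \eqref{eq:identity}, it lies within distance $\diam D$ of $D$. Its volume therefore satisfies $|\Gamma(D)|\le C(\diam D)^d$.

Condition (R) includes $\varphi(r)=r^\beta$ for all $\beta\ge1$. The case $\beta=1$ is the energy score, and $\beta=2$ ranks points by their distance to the mean of $D+t$. The choice $\varphi(r)=1-e^{-r^2/(2h^2)}$ gives the Gaussian kernel density region.

At most $k$ members of any $S$ are rejected. For $d\ge2$, a difference of two scores is a nonzero analytic function on the connected set of tuples with distinct points. Ties are then a null event, so exactly $k$ members are rejected for almost every $S$.

\paragraph{Competing predictors.}
A predictor is a Borel function $a(D,t)\in[0,1]$, the probability of including $t$. Its volume is $v_a(D)=\int a(D,t)\,dt$. It is \emph{valid} if its coverage is at least $1-\varepsilon$ under every exchangeable law. Averaging over the orderings of $D$ preserves validity and expected volume, so predictors are taken to be symmetric. Applying validity to a random ordering of a fixed $S$ shows that it is equivalent to
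\begin{equation}\label{eq:valid}
\sum_{x\in S}a(S-x,x)\ge n-k\qquad\text{for every }S.
\end{equation}

A symmetric nonrandomized region $\Gamma^*$ \emph{matches} $\Gamma$ if, for every $S$, the number of members with $x\in\Gamma^*(S-x)$ equals the number of accepted members. A matching region has the same coverage as $\Gamma$ under every exchangeable law. It is itself a FullCP region, for the score $\one\{x\notin\Gamma^*(S-x)\}$.

\paragraph{Exchanges and chains.}
An \emph{exchange} leads from $D$ to $D-y+t$ if $t$ is accepted and $y$ is rejected in $D+t$. A \emph{chain} is an infinite sequence of exchanges $D_0\to D_1\to\cdots$. Its $l$th \emph{window} is the $n$-point set $S_l=D_l\cup D_{l+1}$.

Let $\lambda_r$ be the measure on $r$-point sets given by Lebesgue measure on $(\R^d)^r$ divided by $r!$. For $f\ge0$,
\begin{equation}\label{eq:count}
\int\sum_{x\in S}f(S-x,x)\,\lambda_n(dS)=\iint f(D,t)\,dt\,\lambda_m(dD).
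\end{equation}

\begin{proposition}[Volume transport along chains]\label{prop:transport}
Let $d\ge2$, and let $\mu$ be a finite measure on chains with
\[
\sum_{l\ge0}\mu(S_l\in\cdot)\le\lambda_n .
\]
Then $\mu(D_0\in\cdot)$ has a density $h$ with respect to $\lambda_m$. There is a region $\Gamma^*$ matching $\Gamma$ such that $|\Gamma^*(D)|\le|\Gamma(D)|$ for every $D$, and
\[
|\Gamma^*(D)|\le|\Gamma(D)|-h(D)\qquad\text{for almost every }D.
\]
\end{proposition}

\begin{proof}
Let $t_l$ and $x_l$ be the points inserted and removed in $S_l$. Let $b^-$ and $b^+$ be the densities of
\[
\sum_l\mu\{(S_l,t_l)\in\cdot\}
\qquad\text{and}\qquad
\sum_l\mu\{(S_l,x_l)\in\cdot\}
\]
with respect to $\lambda_n$ times counting measure on $S$. They have the same sum over $x\in S$, and that sum is at most $1$. Also, $b^-$ vanishes at rejected members and $b^+$ vanishes at accepted members. Hence, almost everywhere,
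\[
a(S-x,x)=\one\{x\text{ is accepted in }S\}-b^-(S,x)+b^+(S,x)
\]
lies in $[0,1]$ and sums to $n-k$ over $x\in S$.

By \eqref{eq:count}, $\int b^-(D+t,t)\,dt$ is the density of $\sum_{l\ge0}\mu(D_l\in\cdot)$. It is at most $|\Gamma(D)|<\infty$. Likewise, $\int b^+(D+t,t)\,dt$ is the density of $\sum_{l\ge1}\mu(D_l\in\cdot)$. Subtraction gives $v_a=|\Gamma|-h$ almost everywhere. Appendix~\ref{app:pure} converts $a$ into a nonrandomized region with the stated properties.
\end{proof}

\section{Sample-by-Sample Domination for $d\ge3$}
\label{sec:dom}

\begin{theorem}[Distribution-free Stein phenomenon]\label{thm:dom}
Assume \textup{(R)}, and let $d\ge3$, $m\ge2$, and $1\le k\le m$. There is a nonrandomized FullCP region $\Gamma^*$ such that:
\begin{enumerate}
\item[(i)] $\Gamma^*$ and $\Gamma$ have the same coverage under every exchangeable law;
\item[(ii)] $|\Gamma^*(D)|\le|\Gamma(D)|$ for every sample $D$;
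\item[(iii)] $|\Gamma^*(D)|<|\Gamma(D)|$ for almost every sample $D$.
\end{enumerate}
\end{theorem}

Call $D$ \emph{escaping} if there is a finite measure $\mu$ on chains such that $\mu(D_0\in\cdot)$ is $\lambda_m$ restricted to an open neighborhood of $D$, and $\sum_l\mu(S_l\in\cdot)\le C\lambda_n$ for some finite $C$. The proof shows that almost every sample is escaping.

The obstacle is that an exchange loses little dispersion only when both of its points are near the rejection threshold. In a typical sample the central points cannot be moved at small cost. Regular polygons avoid this obstacle, because each vertex is at the threshold for some candidate.

\subsection{Translating a regular polygon}

Let $P=(p_1,\ldots,p_m)$ be a regular $m$-gon of any radius in a two-dimensional plane. By translation invariance, take its center to be $0$. For $m=2$, it is an antipodal pair in a chosen plane. Near $P$, treat samples as ordered tuples and write $g_j=\nabla_{y_j}V$. At $P$, symmetry and $\varphi'>0$ give $g_j=\gamma p_j/\|p_j\|$ with a common $\gamma>0$.

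\begin{lemma}[Exchanges near a regular polygon]\label{lem:capacity}
There are a neighborhood $U_0$ of $P$ and $c>0$ with the following property. Suppose $D,D'\in U_0$ differ only in the $j$th point and $\eta=V(D)-V(D')>0$. Then the set of $t$ for which
\[
D\ \to\ D-y_j+t\ \to\ D'
\]
are both exchanges has volume at least $c\eta$.
\end{lemma}

\begin{proof}
At $P$ all $d_i$ are equal, so $G_i(p_1)=d_i-\rho(p_1,p_i)<d_i$ for $i\ne1$. Moving from $p_1$ toward $0$ also makes $G_1<d_1$. Hence there is a point $t_0$ in the plane with $G_i(t_0)<d_i$ for all $i$. Choose it parallel to no $p_i$ and with the numbers $\langle t_0,p_i\rangle$ distinct.

Along the ray through $t_0$, the distances to the vertices keep a fixed strict order. After rotating $t_0$ by a symmetry of $P$, the vertex $p_j$ is the $k$th farthest. Choose $r>1$ with $G_j(rt_0)>d_j$, and let $Z$ be a thin closed cylinder with axis $[t_0,rt_0]$.

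For small $U_0$, every $D\in U_0$ and $t\in Z$ give scores $d_i+\rho(t,y_i)$ that are separated by a fixed gap, with $y_j$ in $k$th place. Shrink $U_0$ so that $\eta$ is always less than this gap. The function $G_j$ is the same for $D$ and $D'$, and $d_j(D)-d_j(D')=\eta$. Suppose $t\in Z$ satisfies
\begin{equation}\label{eq:slab}
d_j(D')<G_j(t)<d_j(D).
\end{equation}
By \eqref{eq:identity}, the ranks of $y_j,t$ in $D+t$ are $k,k+1$, and the ranks of $t,y_j'$ in $D'+t$ are $k,k+1$. Both steps are therefore exchanges.

For thin $Z$ and small $U_0$, the function $G_j$ is below $d_j(D')$ on one end of $Z$ and above $d_j(D)$ on the other. It is uniformly Lipschitz on $Z$. Each segment parallel to the axis thus satisfies \eqref{eq:slab} on a length at least a constant times $\eta$.
\end{proof}

Let $T_uD$ denote the translate of $D$ by $u\in\R^d$. Put $N=dm-1$ and $L=2N$.

\begin{lemma}[Translation at constant dispersion]\label{lem:translate}
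Let $d\ge3$, and let $U_0$ be any open neighborhood of $P$. There are indices $j_1,\ldots,j_L$, a neighborhood $U_1$ of $P$, a ball $B$ about $0\in\R^d$, and smooth maps $\Phi_0,\ldots,\Phi_L$ from $U_1\times B$ into a compact subset of $U_0$, such that
\[
\Phi_0(D,u)=D,\qquad \Phi_L(D,u)=T_uD,\qquad V(\Phi_l(D,u))=V(D).
\]
The samples $\Phi_{l-1}$ and $\Phi_l$ differ only in point $j_l$. Each $\Phi_l(\cdot,u)$ is injective, with Jacobian determinant bounded away from zero uniformly in $u$.
\end{lemma}

\begin{proof}
For $e\in\R^d$, let $X_{j,e}$ be the vector field that moves only $y_j$, with velocity
\[
e-\langle g_j,e\rangle\,g_j/\|g_j\|^2 .
\]
These fields preserve $V$ and span $\bigoplus_jg_j^\perp$. Take a unit vector $e$ orthogonal to the plane of $P$, and let $r_{ij}=\|p_i-p_j\|$. At $P$, we have $\langle g_j,e\rangle=0$, and moving $y_i$ in direction $e$ changes $g_j$ at rate $-e\,\varphi'(r_{ij})/r_{ij}$. Thus, for $i\ne j$,
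\[
[X_{i,e},X_{j,e}](P)=\frac{\varphi'(r_{ij})}{r_{ij}\gamma^2}\,\bigl(g_j^{[j]}-g_i^{[i]}\bigr),
\]
where the superscript indicates which point moves. The fields and their brackets therefore span the $N$-dimensional space $\ker dV$ at $P$, and hence near $P$.

We now use the argument of \citet{krener}. Let $F(\tau;D)$ be the result of applying $r$ of these flows in succession, for times $\tau\in\R^r$. Suppose $F(\cdot\,;P)$ has rank $r<N$ at some small $\tau$. Its local image is an $r$-dimensional submanifold. The fields cannot all be tangent to it everywhere, since their brackets would then be tangent too. Appending a transversal flow at a nearby parameter raises the rank by one. By induction from $r=0$, some composition $F$ of $N$ flows has rank $N$ at an arbitrarily small $\tau^*$.

Since $V(T_uD)=V(D)$, the equation
\[
F(\tau;D)=F(\tau^*;T_uD)
\]
reduces to $N$ equations in local coordinates that include $V$. The implicit function theorem gives a smooth solution $\tau(D,u)$ with $\tau(D,0)=\tau^*$. Let the $\Phi_l$ first follow the $N$ flows for times $\tau(D,u)$ and then undo the $N$ flows with times $\tau^*$. At $u=0$, each $\Phi_l$ is a composition of fixed-time flows, so it is a local diffeomorphism. Shrinking $U_1$ and $B$ gives the uniform statements.
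\end{proof}

\begin{proposition}[Regular polygons are escaping]\label{prop:escape}
For $d\ge3$, every regular $m$-gon is escaping.
\end{proposition}

\begin{proof}
Let $\nu_j\in(\R^d)^m$ move only point $j$, in direction $p_j/\|p_j\|$. Choose a convex $U_0$ as in Lemma~\ref{lem:capacity} on which $|\partial_{\nu_j}V-\gamma|\le\gamma/(4L)$ for all $j$, and apply Lemma~\ref{lem:translate}. Put
\[
\nu^{(l)}=\nu_{j_1}+\cdots+\nu_{j_l},\qquad
\eta_s=\eta s^{-3/2},\qquad
\theta_s=\eta_1+\cdots+\eta_s .
\]
Draw $D$ uniformly from a small ball about $P$, and independently draw $u$ uniformly from $B$. For $s\ge1$ and $0\le l\le L$, define
\[
D_{s,l}=T_{(s-1)u}\Bigl[\Phi_l\bigl(D-\theta_{s-1}\nu^{(L)},u\bigr)-\eta_s\nu^{(l)}\Bigr],
\]
where subtraction is in $(\R^d)^m$. Since $\sum\eta_s<\infty$, a small $\eta$ keeps all arguments in $U_1$ and all bracketed samples in $U_0$. Moreover, $D_{1,0}=D$ and $D_{s,L}=D_{s+1,0}$.

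The samples $D_{s,l-1}$ and $D_{s,l}$ differ in one point. By the choice of $U_0$,
\[
\bigl|V(D_{s,l})-V(D_{s,0})+l\gamma\eta_s\bigr|\le\gamma\eta_s/4 .
\]
Each step therefore lowers $V$ by at least $\gamma\eta_s/2$. Realize it by two exchanges, with $t$ uniform on the bounded set supplied by Lemma~\ref{lem:capacity} and translation invariance. Given $(D,u)$, this $t$ has density at most $C/\eta_s$.

Given $u$, the sample $D_{s,l}$ has density at most $C$, and its points lie within a bounded distance of $(s-1)u$. Averaging over $u$ bounds its density by $Cs^{-d}$. Each of the $2L$ windows at stage $s$ consists of one such sample and one point $t$. The sum of all window densities is thus at most
\[
C\sum_s s^{-d}/\eta_s=\frac C\eta\sum_s s^{3/2-d}<\infty .
\]
Rescaling the law of the chain completes the proof.
\end{proof}

\subsection{Reaching a polygon from almost every sample}

Call an exchange \emph{extreme} if its window has distinct points, the inserted point has strictly the lowest score, and the removed point has strictly the highest. Such a step is an exchange for every $k$, and it remains one under small perturbations.

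\begin{lemma}[Contraction to a regular polygon]\label{lem:reach}
Let $d\ge2$. From almost every sample, a finite sequence of extreme exchanges leads to a regular $m$-gon.
\end{lemma}

\begin{proof}
Consider the finitely many $n$-point multisets $S$ supported on two or more points of $D$, and call their distinct points \emph{locations}. For almost every $D$, every such $S$ has two properties.
\begin{enumerate}
\item[(a)] At each location $y$, the vector $g(S,y)=\sum_{x\in S,\,x\ne y}\nabla_y\rho(y,x)$ is nonzero.
\item[(b)] If $S$ has at least three locations, their scores are distinct.
\end{enumerate}
Indeed, each property fails only on zero sets of analytic functions, and these functions are not identically zero. For (a), take $y$ to be a vertex of the convex hull. For (b), the score difference of $y$ and $y'$ has different limits as the remaining locations tend to $y$ or to $y'$.

\emph{Coarse path.} Start with $M_0=D$. While $M_l$ has at least two locations, let $a_l$ be one that minimizes $s_{M_l}$, and put $Q_l=M_l+a_l$. Since $s_{Q_l}(y)=s_{M_l}(y)+\rho(y,a_l)$, the location $a_l$ is strictly lowest in $Q_l$. The highest location $b_l$ is unique by (b). Set $M_{l+1}=Q_l-b_l$.

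By \eqref{eq:identity}, $V$ strictly decreases at each step. There are finitely many possible multisets, so the process ends with $m$ copies of one location $y_*$. When $\varphi(r)=r$, the triangle inequality shows that $\rho(y,a_l)-\rho(y,b_l)$ is minimized at $y=a_l$. In that case we may and do take $a_l=y_*$ for all $l$.

\emph{Separating the copies.} Place each copy of a location $y$ at $y+\delta x$, for an offset $x$ to be chosen. Up to a term common to all copies of $y$, its score in window $l$ is
\begin{equation}\label{eq:local}
\delta\Bigl[\langle g(Q_l,y),x\rangle+\varphi'(0)\sum_{x'}\|x-x'\|\Bigr]+o(\delta),
\end{equation}
where $x'$ runs over the offsets present at $y$. We need each inserted copy to have the strictly lowest bracket at its location, and each removed copy the strictly highest.

Suppose first that $\varphi'(0)=0$, so that the brackets are nonzero linear functionals. At a location $y\ne y_*$, work forward from the original offset $0$. Give each inserted copy a value below all those present, and at each removal take the highest copy. Choose new offsets generically, so that each of the finitely many functionals separates all offsets.

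At $y_*$, work backward from the vertices of a generically rotated regular $m$-gon. Undo an insertion by deleting the lowest copy. Undo a removal by adding a generic copy above all those present. This ends with a single offset. Translate all offsets at $y_*$ to make it $0$, which changes no comparison.

If $\varphi(r)=r$, only $y_*$ has several copies, and only insertions occur there. The same backward rule applies. By (a), each difference of brackets is a nonconstant analytic function of the rotation, so a generic rotation avoids ties.

For small $\delta$, the resulting steps are extreme exchanges. They start at $D$ and end at a regular $m$-gon.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Suppose $D\to D'$ is extreme and $D'$ is escaping, with measure $\mu'$. Draw a sample uniformly near $D$ and a point uniformly near the inserted point, and make the corresponding exchange. The window has bounded density. The resulting sample has bounded density supported near $D'$. Continue with the conditional law of $\mu'$ given its initial sample. The continuation has law at most a constant times $\mu'$, so $D$ is escaping.

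By Proposition~\ref{prop:escape} and Lemma~\ref{lem:reach}, almost every sample is therefore escaping. Cover the escaping samples by countably many of their neighborhoods, with measures $\mu_r$ and constants $C_r$, $r\ge1$. Enlarge $C_r$ so that it also bounds the mass of $\mu_r$. Then $\mu=\sum_r2^{-r}C_r^{-1}\mu_r$ satisfies Proposition~\ref{prop:transport}, with $h>0$ almost everywhere.
\end{proof}

\section{Power Distances and Admissibility for $d\le2$}
\label{sec:adm}

Let $\varphi(r)=r^\beta$ with $1\le\beta\le2$. On this range the region is star-shaped \citep{feng} and the scoring rule is proper \citep{gr}. Write $\E_f$ for expectation when the $m$ observations are independent with density $f$. Call $\Gamma$ \emph{admissible} if no valid predictor has $\E_fv_a\le\E_f|\Gamma|$ for all $f$, with strict inequality for some $f$.

\begin{theorem}[Admissibility in dimensions one and two]\label{thm:adm}
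Let $d\le2$ and $1\le\beta\le2$. If $d=\beta=1$, assume $k<m$. If a valid, possibly randomized predictor $a$ satisfies $\E_fv_a\le\E_f|\Gamma|$ for every density $f$, then
\[
a(D,t)=\one\{t\in\Gamma(D)\}\qquad\text{for almost every }(D,t).
\]
\end{theorem}

\begin{proof}
The first step writes $e^{-V}$, suitably damped, as a mixture of product densities. Let $W$ be the fractional Brownian field on $\R^d$: the continuous centered Gaussian field with covariance
\[
\|x\|^\beta+\|y\|^\beta-\|x-y\|^\beta .
\]
This kernel is positive semidefinite for $0<\beta\le2$ \citep{schoenberg}. For $\psi\ge0$ with $\int e^{-\psi}<\infty$, put
\[
f_W(y)=\exp\{W(y)-m\|y\|^\beta-\psi(y)\}.
\]
Half the variance of $\sum_iW(y_i)$ equals $m\sum_i\|y_i\|^\beta-V(D)$. Hence
\begin{equation}\label{eq:mixture}
\E\prod_{i=1}^mf_W(y_i)=\exp\Bigl\{-V(D)-\sum_i\psi(y_i)\Bigr\}=:p(D).
\end{equation}
In particular, $\E(\int f_W)^m<\infty$. Apply the hypothesis to $f_W/\int f_W$, multiply by $(\int f_W)^m$, and average over $W$. This gives
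\begin{equation}\label{eq:bayes}
\int p\,v_a\,d\lambda_m\le\int p\,|\Gamma|\,d\lambda_m<\infty .
\end{equation}

For $z=(z_1,\ldots,z_n)$, write $p_i=p(z_{-i})$, $a_i=a(z_{-i},z_i)$, and $s_i=s_z(z_i)$. Let $\pi(z)$ be the sum of the $n-k$ smallest $p_i$, and define
\[
\Delta_\psi(a)=\int\Bigl\{\sum_ip_ia_i-\pi(z)\Bigr\}\,dz .
\]
The integrand is nonnegative by \eqref{eq:valid}. This is the conditional Neyman--Pearson comparison of \citet{hoff}. By \eqref{eq:count} and \eqref{eq:bayes}, $\Delta_\psi(a)\le\Delta_\psi(\one_\Gamma)$.

Appendix~\ref{app:cutoff} constructs, for $d\le2$, functions $\psi$ tending pointwise to $0$ along which $\Delta_\psi(\one_\Gamma)\to0$. Along this family, $p_i\to e^{s_i-V(z)}$. By Fatou's lemma, for almost every $z$, the sum $\sum_ie^{s_i}a_i$ equals the sum of the $n-k$ smallest $e^{s_i}$.

The $k$th and $(k+1)$st highest scores differ almost everywhere, by Lemma~\ref{lem:ties}. Together with \eqref{eq:valid}, this forces $a_i=1$ at the accepted members and $a_i=0$ at the others.
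\end{proof}

\begin{corollary}[Sharp dimension threshold]
Let $1\le\beta\le2$ and $m\ge2$, with $k<m$ if $d=\beta=1$. The energy-form FullCP region is admissible if and only if $d\le2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:adm} covers $d\le2$. For $d\ge3$, Theorem~\ref{thm:dom} gives a strictly smaller expected volume whenever $\E_f|\Gamma|<\infty$, for example when $f$ is Gaussian.
\end{proof}

In particular, the fixed-bin empirical CRPS interval of \citet{toccaceli} is admissible for $k<m$. Its multivariate energy-score version is inadmissible from dimension three onward.

\section{Why the Improvement Can Matter}
\label{sec:high}

Theorem~\ref{thm:dom} does not give the size of the gain. The next result does so in the classical setting for shrinkage, where the dimension is large and the data are centered near a prescribed point.

Let $\omega_d$ be the volume of the unit ball. For a sequence $\zeta_d\to0$, define the nearly orthonormal samples
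\[
\mathcal O_d=\bigl\{D:\ |\langle y_i,y_j\rangle-\one\{i=j\}|\le\zeta_d\ \text{ for all }i,j\bigr\}.
\]
With $\zeta_d=d^{-1/4}$ and $m$ fixed, a sample from $\mathcal N(0,I_d/d)$ lies in $\mathcal O_d$ with probability tending to one.

\begin{theorem}[Exponential gain in high dimension]\label{thm:high}
Let $\varphi(r)=r^\beta$ with $\beta\ge1$, and let $0<\delta<1$. There is $m_0(\beta,\delta)$ such that the following holds for each fixed $m\ge m_0$ and $1\le k\le m$. For all large $d$, some region $\Gamma^*$ matching $\Gamma$ satisfies $|\Gamma^*(D)|\le|\Gamma(D)|$ for every sample. Uniformly over almost every $D\in\mathcal O_d$,
\[
|\Gamma^*(D)|\le\omega_d\Bigl(1+\frac\delta m\Bigr)^{d/2}e^{o(d)},
\qquad
|\Gamma(D)|\ge\omega_d\Bigl(1+\frac1m\Bigr)^{d/2}e^{-o(d)} .
\]
\end{theorem}

\begin{proof}
For the lower bound, fix a small $\kappa>0$ and let $\bar y$ be the sample mean. Take $t=\bar y+x+u$, where $x$ is parallel and $u$ is orthogonal to the affine hull of $D$. Require $\|x\|\le\kappa$ and $\|u\|^2\le1+1/m-4\kappa$. Then $\|t-y_i\|^2\le2-\kappa+o(1)$ for all $i$, whereas $\|y_i-y_j\|^2=2+o(1)$ for $i\ne j$. Thus $t\in\Gamma(D)$. Compute the volume of these candidates and let $\kappa\downarrow0$.

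For the upper bound, put
\[
E(D)=\{t\in\Gamma(D):\ \dist(t,\spn D)^2\ge1+\delta/m\}.
\]
Appendix~\ref{app:high} constructs chains of nearly regular simplices that satisfy Proposition~\ref{prop:transport} with $h(D)=|E(D)|$ on $\mathcal O_d$. The set $\Gamma(D)\setminus E(D)$ lies in the product of a bounded ball in $\spn D$ and a ball of squared radius $1+\delta/m$ in its orthogonal complement. This gives the stated bound.
\end{proof}

Under $\mathcal N(0,I_d/d)$, the smallest set of probability $1-\varepsilon$ is a ball of volume $\omega_de^{o(d)}$. The energy-form region exceeds its log-volume by at least $\frac d2\log(1+1/m)-o(d)$. Theorem~\ref{thm:high} leaves at most about a fraction $\delta$ of this excess. If the Gaussian description is wrong, coverage is unchanged and the volume is still no larger than before.

\section{Computational Scope and Endpoint Limitations}
\label{sec:limits}

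The dominating regions come from infinite chains and an extreme-point argument. They may have holes or several components, and no efficient membership test is supplied. In fixed dimension the gain obtained in Section~\ref{sec:dom} may be very small. Theorem~\ref{thm:high} fixes $m$ before letting $d$ grow.

For power distances, any sample-by-sample improvement must give up translation equivariance. To see this, let $d\ge2$, and let $a$ be valid and translation equivariant with $v_a\le|\Gamma|$. Integrate against $e^{-V}$ over samples with one point fixed at the origin. The integral is finite, and \eqref{eq:count} holds modulo translations. The comparison in the proof of Theorem~\ref{thm:adm}, now with $\psi=0$, gives $a=\one_\Gamma$ almost everywhere.

The endpoint $d=\beta=1$, $k=m$ is excluded because of ties. For odd $m$, the two middle points of a window have equal scores. The coverage for continuous data is then $2/n$ instead of $1/n$.

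Admissibility in low dimension is proved only for $1\le\beta\le2$, and only among predictors valid under every exchangeable law. Regression with candidate-dependent refitting is not treated.

\section{Discussion}
\label{sec:disc}

Distribution-free validity fixes how many members of each augmented sample may be rejected, and leaves free which ones. The energy-form rule rejects the members whose removal lowers the dispersion most. For proper power-distance scores, \eqref{eq:mixture} explains this choice: it is the limit of volume-optimal rules under a Gaussian random field prior that becomes flat in location.

The rule then behaves like the flat-prior procedures of parametric theory. It cannot be improved in dimensions one and two, and it can be improved uniformly from dimension three onward. Requiring coverage under every exchangeable law does not remove the Stein effect. It remains open whether the dominating region can be given by an explicit score that also keeps the common-center geometry.

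\appendix

\section{Removal of Randomization}
\label{app:pure}

Let $\mathcal A$ be the set of $a\in L^\infty$ such that, almost everywhere,
\[
0\le a\le1,\qquad \sum_{x\in S}a(S-x,x)=n-k,\qquad v_a\le|\Gamma|-h .
\]
It is convex, and the proof of Proposition~\ref{prop:transport} shows that it is nonempty. It is weak-$*$ compact, because the last constraint can be tested by integrating over bounded sets of $D$ and $t$. By the Krein--Milman theorem, it has an extreme point $a$.

Suppose $a$ is not $\{0,1\}$-valued almost everywhere. Write $a_i(z)=a(z_{-i},z_i)$. Since $\sum_ia_i$ is an integer, there are $i\ne j$, $\delta>0$, and a set $E$ of positive measure on which $a_i,a_j\in[\delta,1-\delta]$. Take $E$ inside a ball disjoint from its images under nontrivial permutations.

Let $u^{[i]}$ and $u^{[j]}$ translate $z_i$ and $z_j$ by a small vector $u\ne0$. By continuity of translation in $L^1$, there is a set $E'$ of positive measure such that
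\[
E',\qquad E'+u^{[i]},\qquad E'+u^{[j]},\qquad E'+u^{[i]}+u^{[j]}
\]
all lie in $E$. Shrink $E'$ to make these four sets disjoint. Let $g$ equal $+1,-1,-1,+1$ on them and $0$ elsewhere.

The function $g$ integrates to zero in $z_i$ and also in $z_j$. Replace $(a_i,a_j)$ by $(a_i\pm\delta g,\ a_j\mp\delta g)$, extended symmetrically. This changes no sum and no volume, which contradicts extremality. Thus $a$ is almost everywhere the indicator of a symmetric Borel region.

It remains to treat null sets. Restore the decisions of $\Gamma$ on the null set of windows where the two counts differ. Let $N_0$ be the null set of samples at which the new volume exceeds $|\Gamma|$. Given $N_r$, obtain $N_{r+1}$ by adding all $D$ for which a positive volume of $t$ makes $D+t$ contain a sample in $N_r$. By Fubini's theorem, $N_\infty=\bigcup_rN_r$ is null.

Now restore the decisions of $\Gamma$ on every window containing a sample in $N_\infty$. For $D\in N_\infty$, the region becomes $\Gamma(D)$. For every other $D$, its volume is unchanged. The resulting region matches $\Gamma$ and satisfies both volume inequalities.

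\section{Near Ties and the Cutoff Estimate}
\label{app:cutoff}

Here $d\le2$ and $1\le\beta\le2$. Constants depend only on $m$ and $\beta$.

\begin{lemma}[Measure of near ties]\label{lem:ties}
Fix $z_1$, $i\ne j$, $\ell\ge1$, and $\tau>0$. The set of $(z_2,\ldots,z_n)$ with $\diam z\le\ell$ and $0<s_i-s_j\le\tau$ has measure at most
\[
C\ell^{dm}\,\tau\log(e+1/\tau).
\]
Exact ties form a null set, except that for $d=\beta=1$ the two lowest scores may tie.
\end{lemma}

\begin{proof}
By scaling, it suffices to treat $\ell=1$ and $\tau\le1$. By translation invariance, the fixed point may be any point other than $z_i,z_j$. Fix all those other points. Then $s_i-s_j=G(z_i)-G(z_j)$ for the convex function
\[
G(t)=\sum_{l\ne i,j}\|t-z_l\|^\beta .
\]

If $d=\beta=1$, then $|G'|\ge1$ off the minimizing interval, which gives the bound $C\tau$. Almost every tie has both points in that interval. They are then the two middle points of $z$, which have the lowest scores.

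In the other cases, put $A(u)=|\{G\le\min G+u\}|$. We claim that $A(u)\le C\sqrt u$ for $0\le u\le m+1$. These sublevel sets lie within distance $2m$ of the fixed points. For $\beta>1$, $G$ is uniformly strongly convex there, since the Hessian of $\|t\|^\beta$ is at least $\beta(\beta-1)\|t\|^{\beta-2}I$. Hence $A(u)\le Cu^{d/2}$.

For $\beta=1$ and $d=2$, choose subgradients $e_l$ of the summands at a minimizer, with $\sum e_l=0$. Then
\[
G(t)-\min G=\sum_l\bigl\{\|t-z_l\|-\langle e_l,t-z_l\rangle\bigr\}.
\]
Each term is at least the squared distance from $t$ to a fixed line through $z_l$, divided by $2\|t-z_l\|$. The sublevel set thus lies in a strip of width $C\sqrt u$, which proves the claim. In particular $A(0)=0$, so all level sets of $G$ are null.

Convexity gives $A(u+\tau)\le(1+\tau/u)^dA(u)$. If $u=G(z_j)-\min G\ge\tau$, the permitted $z_i$ therefore have measure at most $C\tau/\sqrt u$. Each dyadic range of $u$ contributes at most $C\tau$ after integration over $z_j$. The range $u<\tau$ contributes at most $A(2\tau)^2\le C\tau$. There are $O(\log(e+1/\tau))$ ranges.
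\end{proof}

\subsection*{Choice of the cutoff}

For $0<\theta\le1/2$, put $R=\theta^{-1/\theta}$ and $r(x)=\log(e+\|x\|)$. Define $\psi(x)=\Psi(r(x))$, where
\[
\Psi(r)=\theta\log r+2\log(1+r/R)+3\log\bigl(1+e^{\,r-R^2}\bigr),\qquad r\ge1 .
\]
Then $\psi\ge0$, $e^{-\psi}$ is integrable, and $\psi\to0$ pointwise as $\theta\to0$. Also $\Psi'\le4$ and $|(\log\Psi')'|\le1$.

Put $\gamma(x)=e^{-r(x)}\Psi'(r(x))$. If $\|x-y\|\le\ell$, then $|r(x)-r(y)|\le\log(1+\ell)$, and hence
\begin{equation}\label{eq:slow}
e^{-\psi(y)}\le(1+\ell)^4e^{-\psi(x)},
\qquad
\|\nabla\psi(y)\|\le(1+\ell)^2\gamma(x)\quad(y\ne0).
\end{equation}

\subsection*{The excess Bayes volume}

For almost every $z$, the rule $\Gamma$ rejects exactly $k$ members. Pair the indices at which it differs from rejecting the $k$ largest $p_i$. This bounds the integrand of $\Delta_\psi(\one_\Gamma)$ by
\[
\sum_{i,j:\ s_i>s_j}(p_j-p_i)_+ .
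\]

Fix such a pair, put $x=z_1$, and let $\ell$ be the integer with $\ell-1\le\diam z<\ell$. We have
\[
\log(p_j/p_i)=\psi(z_j)-\psi(z_i)-(s_i-s_j).
\]
By \eqref{eq:slow}, the term vanishes unless $0<s_i-s_j\le\tau:=4\ell^3\gamma(x)$, and it is at most $p_j\tau$.

Since $s_i>s_j$, we have $V(z_{-i})<V(z_{-j})$. These two samples share a point, so $\diam z\le2V(z_{-j})^{1/\beta}$. Consequently,
\[
p_j\le e^{-((\ell-1)/2)^\beta}(1+\ell)^4e^{-\psi(x)} .
\]
Apply Lemma~\ref{lem:ties} and sum over $\ell$. Then pass to the variable $r$, using $d\le2$ and $\gamma\ge\theta e^{-r}/r$. The result is
\[
\Delta_\psi(\one_\Gamma)
\le C\int e^{-\psi}\gamma^2\log(e+1/\gamma)\,dx
\le C\log(1/\theta)\int_1^\infty r\,\Psi'(r)^2e^{-\Psi(r)}\,dr .
\]
Up to constants, the three terms of $\Psi'$ contribute at most
\[
\theta^2\int_1^\infty\frac{dr}{r^{1+\theta}},
\qquad
R^{-\theta}\int_0^\infty\frac{u^{1-\theta}\,du}{(1+u)^4},
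\qquad
R^{-2\theta}\int_{\R}(1+|u|)^2e^{-2|u|}\,du .
\]
The substitutions are $r=Ru$ in the second term and $r=R^2+u$ in the third. Since $R^{-\theta}=\theta$, it follows that
\[
\Delta_\psi(\one_\Gamma)\le C\theta\log(1/\theta)\longrightarrow0 .
\]

\section{Chains of Nearly Regular Simplices}
\label{app:high}

This appendix completes the proof of Theorem~\ref{thm:high}. Put $\sigma=\delta/(20m)$. Constants in $O(\cdot)$ depend only on $\beta$. Constants $C_m$ and those in $O_m(\cdot)$ may also depend on $m$ and $\delta$. We first take $m$ large and then let $d\to\infty$. Errors caused by $\zeta_d$ are uniformly $o(1)$ and are absorbed in the $O(\cdot)$ terms.

\subsection*{The first exchange}

Start from the measure $\lambda_m(dD)\,dt$ restricted to $D\in\mathcal O_d$ and $t\in E(D)$. Its $D$-marginal has density $|E(D)|$ on $\mathcal O_d$, as required. Put $S_0=D+t$ and remove its highest-scoring point.

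Define $w(t)$ and $e_1,\ldots,e_m$ by
\[
\|t-y_i\|^2=1+w(t)+e_i,\qquad \sum_ie_i=0 .
\]
Then $e_i=-2\langle t-\bar y,y_i-\bar y\rangle+o(1)$. Since $\dist(t,\spn D)\ge1$,
\[
w(t)=\|t-\bar y\|^2-\frac1m+o(1),
\qquad
\sum_ie_i^2\le4\bigl(\|t-\bar y\|^2-1\bigr)+o(1).
\]
Because $t\in E(D)$, all $\|t-y_i\|^2$ lie in $[1,9]$, and $G_j(t)\le d_j$ for some $j$. Taylor's formula gives
\[
(m-1)\bigl\{(1+w(t))^{\beta/2}-2^{\beta/2}\bigr\}\le O\Bigl(|e_j|+\sum_ie_i^2\Bigr)+o(1).
\]
Using $\sum e_i^2=O(1)$ gives $w(t)\le1+O(1/m)$. Substituting this back gives
\begin{equation}\label{eq:first}
\sum_ie_i^2=O(1/m),\qquad w(t)\le1+O(m^{-3/2}).
\end{equation}

Split the initial measure into at most $C_m$ parts according to
\[
R\le\|t-\bar y\|^2<R+\sigma,\qquad R\in\{1+20\sigma,\ 1+21\sigma,\ldots\},
\]
and fix one part.

\subsection*{The new points}

Call $y_1,\ldots,y_m,t$ the \emph{old} points. The \emph{new} points will be $z_1,z_2,\ldots$. Put $\eta_l=\sigma/(2l^2)$, $w(y_i)=1$, and
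\[
w(z_l)=R-\frac1m-3\sigma-(\eta_1+\cdots+\eta_l).
\]
All weights are $1+O(1/m)$. By \eqref{eq:first}, for large $m$,
\begin{equation}\label{eq:weights}
R-\frac1m-4\sigma\le w(z_l)\le\min\{1,w(t)\}-\sigma .
\end{equation}

Given $D_l$, $l\ge1$, prescribe
\begin{equation}\label{eq:distances}
\|z_l-x\|^2=w(z_l)+w(x)+m^{-3/4}\one\{x=t\}+U_{l,x},\qquad x\in D_l,
\end{equation}
where the $U_{l,x}$ are independent and uniform on $(0,\eta_l/m^2)$. Choose $z_l$ uniformly on the sphere of solutions. Put $S_l=D_l+z_l$ and remove its highest-scoring point to obtain $D_{l+1}$.

To see that solutions exist, let $q(x,x')$ be the prescribed squared distances in $S_l$. Put $e(y_i)=e_i$, $e(z_b)=m^{-3/4}$, and $e(t)=0$. Over a window, $\sum_xe(x)^2=O(m^{-1/2})$. Take coefficients with $\sum_xc_x=0$, setting $c_t=0$ if $t$ is absent. Then
\begin{align*}
Q(c):=-\frac12\sum_{x\ne x'}c_xc_{x'}q(x,x')
&=\sum_xw(x)c_x^2-c_t\sum_xe(x)c_x+O(m^{-2})\|c\|^2\\
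&\ge\bigl\{w(z_l)-O(m^{-5/4})\bigr\}c_{z_l}^2+\bigl\{1-O(m^{-1/4})\bigr\}\sum_{x\ne z_l}c_x^2 .
\end{align*}
The last step uses Cauchy--Schwarz and $m^{-3/4}|c_tc_{z_l}|\le m^{-1/4}c_t^2+m^{-5/4}c_{z_l}^2$.

Thus $Q$ is positive definite, and the distances are those of a uniformly nondegenerate simplex. The squared height $H_l$ of $z_l$ over the affine hull of $D_l$ is the minimum of $Q$ subject to $c_{z_l}=1$. Under this constraint, $\sum_{x\ne z_l}c_x^2\ge1/m$. By \eqref{eq:weights}, for large $m$,
\begin{equation}\label{eq:height}
H:=R-5\sigma\le H_l\le4,\qquad H\ge1+15\sigma,\qquad H^2\ge R+10\sigma .
\end{equation}

\subsection*{The steps are exchanges}

Expand $q^{\beta/2}$ at $q=2$, and let $c_\beta>0$ be its derivative there. Up to a term common to the window, the score of $x$ is
\[
c_\beta\bigl\{(m-1)w(x)+r_x\bigr\}+O(m^{-1/2}).
\]
Here $r_x=O(m^{-1/2})$ for $x\ne t$, and $r_t=\sum_xe(x)$. If $t$ is present and $j$ of the $y_i$ have been replaced, then $\sum_ie_i=0$ and \eqref{eq:first} give
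\[
r_t\ge jm^{-3/4}-O\bigl(\sqrt{j/m}\bigr)\ge-O(m^{-1/4}).
\]
By \eqref{eq:weights}, each old score exceeds each new score by at least $c_\beta(m-1)\sigma-O(m^{-1/4})$. This is positive for large $m$.

If $b<b'$, then \eqref{eq:distances} makes $z_b$ farther than $z_{b'}$ from every other point of the window. Hence the newest point has the lowest score, and every step is an exchange. The old points leave first, and the new points then leave in order of arrival. Thus $S_l$ contains $l$ new points for $l\le n$, and $S_l=\{z_{l-m},\ldots,z_l\}$ for $l\ge n$.

\subsection*{Spreading of the chain}

Put $d'=d-m+1$. Write $z_l=x_l+\xi_l$, where $x_l$ is the projection of $z_l$ on the affine hull of $D_l$. Given the past and the prescribed distances, $\xi_l$ is uniform on a sphere of radius between $1$ and $2$ in a subspace of dimension $d'$.

For $l>n$, the squared distances in $S_l$ agree up to $O_m(l^{-2})$. Hence $x_l$ is within $O_m(l^{-2})$ of the centroid of $D_l$. The weighted sum $\sum_{b=0}^{m-1}(m-b)z_{l-b}$ therefore has increments $m\xi_l+O_m(l^{-2})$. It follows that
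\[
z_l=\frac2n\,M_l+O_m(1),\qquad M_l=\xi_1+\cdots+\xi_l .
\]

Fix $x\in\R^d$ and put $X_l=\|M_l-x\|^2$. The spherical bound $\E e^{\langle u,\xi_l\rangle}\le e^{2\|u\|^2/d'}$ gives, for $\lambda>0$,
\[
\E\bigl[e^{-\lambda X_l}\mid\text{past}\bigr]\le e^{-\lambda}\exp\bigl\{-(\lambda-8\lambda^2/d')X_{l-1}\bigr\}.
\]
Let $A=2mn+2$ and $d'\ge16A$. For $\lambda=A/j$, we have $\lambda-8\lambda^2/d'\ge A/(j+1)$. Iteration gives
\[
\E e^{-AX_l}\le\exp\Bigl(-A\sum_{j\le l}\frac1j\Bigr)\le l^{-A}.
\]
By Markov's inequality,
\begin{equation}\label{eq:spread}
\sup_x\mathbb P\bigl(\|z_l-x\|\le2\mid D,t\bigr)\le C_ml^{-A}.
\end{equation}

\subsection*{Window densities}

The map from $(x_l,H_l)$ to the $m$ squared distances is injective, with Jacobian determinant at most $C_m$ in absolute value. So $(x_l,H_l)$ has conditional density at most $C_ml^{2m}$. In these coordinates, Lebesgue measure is $(d'/2)\omega_{d'}H_l^{d'/2-1}dx_l\,dH_l$ times the uniform law on the sphere. The conditional density of $z_l$ is therefore at most
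\begin{equation}\label{eq:density}
\frac{l^{2m}e^{o(d)}}{\omega_dH^{d/2}},
\end{equation}
where $o(d)$ is uniform in $l$.

For $1\le l\le n$, the window $S_l$ has gained $l$ new points and lost $l$ old ones. Integrating out a lost $y_i$ contributes a factor at most $\omega_de^{o(d)}$. Integrating out $t$ contributes at most $\omega_d(R+\sigma)^{d/2}$, and this occurs only for $l\ge2$. There are at most $C_m$ removal patterns and labelings. By \eqref{eq:height} and \eqref{eq:density}, the density of $S_l$ is at most
\[
e^{o(d)}\max\Bigl\{\frac1H,\ \frac{R+\sigma}{H^2}\Bigr\}^{d/2}\le e^{-cd}
\]
for some $c=c(m,\delta)>0$ and all large $d$.

For $l>n$, condition on the chain through $z_{l-n}$. The next $n$ points form $S_l$. Their joint density is bounded by a product of factors \eqref{eq:density}, and it vanishes unless the first of them is within distance $2$ of $z_{l-n}$. By \eqref{eq:spread}, the density of $S_l$ is at most
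\[
C_me^{-cd}\,l^{2mn-A}=C_me^{-cd}\,l^{-2}.
\]
Summed over all $l\ge1$ and all values of $R$, these densities total less than $1$ for large $d$.

It remains to include $S_0$. In that window, $t$ is the only point with squared norm at least $1+\delta/m$. By \eqref{eq:count}, $S_0$ therefore has density at most $1$. It is supported on windows that contain a sample in $\mathcal O_d$.

No later window contains such a sample. Each of its $m$-point subsets either contains $t$, whose norm is too large, or contains a new point and hence a squared distance below $2-\sigma/2$. The supports are thus disjoint, and $\sum_{l\ge0}\mu(S_l\in\cdot)\le\lambda_n$, as required.

\end{document}
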